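# A smoothing Newton method for $P_0$-NCP can converge on any prescribed $F_\sigma$ set of smoothing functions and diverge off it

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zhu and Hao proposed a smoothing Newton method for the nonlinear complementarity problem, based on a class of smoothing functions with a parameter $\theta\in[0,1]$. They asserted that its iterates are bounded for every continuously differentiable $P_0$-function. We show that boundedness can fail on solvable problems, and that the values of $\theta$ for which it fails can be prescribed. For every $F_\sigma$ set $E\subseteq[0,1]$ we construct a solvable problem with a $C^\infty$ $P_0$-function on $\Re^5$ that has the following property. From every starting point, and for all admissible parameters with Armijo constant $\sigma\le0.3$, the method eventually takes unit steps; its iterates converge to a solution if $\theta\in E$ and tend to infinity if $\theta\notin E$. Conversely, for any fixed $P_0$ problem, starting point and parameters, the values of $\theta$ that give bounded iterates and eventual unit steps form an $F_\sigma$ set.

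*AMS Mathematics Subject Classification:* 65K05, 90C33.

*Key words and phrases:* Nonlinear complementarity problem, smoothing Newton method, $P_0$-function, global convergence, counterexample.

## 1. Introduction

Given a continuously differentiable map $F:\Re^n\to\Re^n$, the nonlinear complementarity problem (NCP) asks for a vector $x$ with
$$x\ge0,\qquad F(x)\ge0,\qquad x^TF(x)=0.\tag{1}$$
Smoothing Newton methods replace (1) by smooth equations and update the smoothing parameter together with $x$; see [9]. Zhu and Hao [1] based such a method on the functions
$$\phi_\theta(\mu,a,b)=(1+\mu)(a+b)-\sqrt{\theta(1-\mu)^2(a-b)^2+(1-\theta)[(a+\mu b)^2+(b+\mu a)^2]+2\mu^2},\tag{2}$$
where $\theta\in[0,1]$. This class joins the symmetrically perturbed Fischer–Burmeister function of [2] ($\theta=0$) to the symmetrically perturbed minimum function of [3] ($\theta=1$). The experiments in [1] favour interior values of $\theta$, and the authors recommend tuning it.

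For related methods on $P_0$ problems, bounded iterates are obtained when the solution set is nonempty and bounded [2, 4, 5]. For one version of his method, Sun [4] needs only solvability when $F$ is monotone and Lipschitz continuous. Theorem 4.4 of [1] asserts boundedness with no hypothesis on the solution set. This cannot hold as stated, since $F\equiv-1$ is a $P_0$-function for which (1) has no solution. The proof uses a coercivity property that is not uniform as $\mu\to0$. It remains to ask whether solvability is enough, at least for a well-chosen $\theta$.

We prove the following for continuously differentiable $P_0$-functions.

(a) The residual always tends to zero. The iterates tend to infinity for every $\theta$ if the solution set is empty, and they are bounded for every $\theta$ if it is nonempty and bounded (Theorem 3.2). This part uses standard arguments.

(b) When the solution set is unbounded, any $F_\sigma$ set can be the set of successful $\theta$ (Theorem 4.8). One $C^\infty$ problem in five variables realizes the set simultaneously for all starting points and all admissible parameters with $\sigma\le0.3$. The experiments in [1] use $\sigma=0.06$.

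(c) No other sets occur for problems on which unit steps are eventually accepted (Theorem 4.9).

The closest negative results known to us are of two kinds. Facchinei and Kanzow [6] showed by examples that some properties of Tikhonov regularization do not pass from monotone to $P_0$ problems. Griewank and Osborne [7] showed that Newton's method can diverge or behave erratically near a singular root. Our construction also uses a singular root. What is new is that the divergence survives the line search, occurs from every starting point, and is switched on by a prescribed set of smoothing functions.

Section 2 collects properties of $\phi_\theta$. Section 3 recalls the algorithm and proves (a). Section 4 proves (b) and (c), and Section 5 gives examples. We write $a_+=\max\{a,0\}$. For positive quantities, $f\gtrsim g$ means $g=O(f)$, and $f\asymp g$ means that both $f\gtrsim g$ and $g\gtrsim f$.

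## 2. Preliminaries

**Definition 2.1.** $F$ is a *$P_0$-function* if for all $x\ne y$ there is an index $i$ with $x_i\ne y_i$ and $(x_i-y_i)(F_i(x)-F_i(y))\ge0$.

**Definition 2.2.** An *$F_\sigma$ set* is a countable union of closed sets.

For $\mu>0$ and $(a,b)\in\Re^2$ put
$$A=a+\mu b,\quad B=b+\mu a,\quad P=A-\theta B,\quad Q=(1-\theta^2)B^2+2\mu^2,$$
$$R=\sqrt{P^2+Q}=\sqrt{A^2+B^2-2\theta AB+2\mu^2},\qquad \alpha=1-\frac PR,\qquad \beta=1-\frac{B-\theta A}R .$$

**Lemma 2.3.** *With this notation:*

*(i)* $\phi_\theta=A+B-R=(1+\theta)B-\dfrac Q{R+P}=\alpha A+\beta B-\dfrac{2\mu^2}R$.

*(ii)* $0<\alpha,\beta<2$, $\ \alpha+\beta\ge\frac12$, *and* $\alpha=\dfrac Q{R(R+P)}\ge\dfrac{\mu^2}{R^2}$.

*(iii)* $|\phi_\theta-2m|\le\sqrt2\,(|m|+\mu)$, *where* $m=\min\{A,B\}$.

*Proof.* The identities follow by expansion. For (ii), note that $R^2$ is at least each of $P^2+2\mu^2$, $(B-\theta A)^2+2\mu^2$ and $\frac{1-\theta}2(A+B)^2$, and that $\alpha+\beta=2-(1-\theta)(A+B)/R$.

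For (iii), the seminorm $(A^2+B^2-2\theta AB)^{1/2}$ differs from $R$ by at most $\sqrt2\mu$. It equals $A+B-2m$ at $(A-m,B-m)$ and is at most $\sqrt2|m|$ at $(m,m)$. The triangle inequality gives the claim. □

For $z=(\mu,x)$ define
$$\Phi_i(z)=\phi_\theta(\mu,x_i,F_i(x)),\qquad H(z)=\begin{pmatrix}e^\mu-1\\ \Phi(z)\end{pmatrix},\qquad h(z)=\|H(z)\|^2 .$$
The zeros of $\Phi(0,\cdot)$ are the solutions of (1).

**Lemma 2.4** ([1, Lemmas 2.4 and 4.3]). *Let $F$ be a continuously differentiable $P_0$-function. For $\mu>0$, the map $H$ is continuously differentiable and $H'(z)$ is nonsingular. For $0<\mu_1\le\mu_2$ and $c>0$, the set $\{z:\mu_1\le\mu\le\mu_2,\ \|\Phi(z)\|\le c\}$ is bounded.*

## 3. Algorithm

**Algorithm 3.1** (Zhu and Hao [1]).

**S0.** Choose $\delta,\gamma\in(0,1)$, $\sigma\in(0,\frac12)$ and $\bar\mu>0$ with $\kappa:=\gamma\bar\mu<\frac12$. Choose $x^0\in\Re^n$, and set $z^0=(\bar\mu,x^0)$ and $k=0$.

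**S1.** Solve $H(z^k)+H'(z^k)\Delta z^k=e^{\mu_k}\kappa\min\{1,h(z^k)\}\,(1,0,\dots,0)^T$.

**S2.** Let $\lambda_k$ be the largest $\lambda\in\{1,\delta,\delta^2,\dots\}$ with
$$h(z^k+\lambda\Delta z^k)\le[1-2\sigma(1-2\kappa)\lambda]\,h(z^k).\tag{3}$$

**S3.** Set $z^{k+1}=z^k+\lambda_k\Delta z^k$, increase $k$ by one, and go to S1.

Let $F$ be a continuously differentiable $P_0$-function. By [1, Theorem 3.1] and its proof, the algorithm generates an infinite sequence with
$$\mu_k\ge\kappa\min\{1,h(z^k)\}>0,\qquad h'(z^k)\Delta z^k\le-2(1-2\kappa)h(z^k).\tag{4}$$

We usually omit the index $k$. We put $\eta=\|H(z)\|$ and denote the full Newton point by $\hat z=(\hat\mu,\hat x)=z+\Delta z$. The first row of S1 gives
$$\hat\mu=\mu-1+e^{-\mu}+\kappa\min\{1,\eta^2\}.\tag{5}$$

**Theorem 3.2.** *Let $F$ be a continuously differentiable $P_0$-function and $\theta\in[0,1]$.*

*(i) $\eta_k\to0$, and every accumulation point of $\{x^k\}$ solves (1).*

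*(ii) There is $c_0<1$ such that, for large $k$,*
$$\mu\le\eta,\qquad \kappa\eta^2\le\hat\mu\le\eta^2,\qquad \hat\mu\le c_0\mu .\tag{6}$$

*(iii) If (1) has no solution, then $\|x^k\|\to\infty$. If its solution set is nonempty and bounded, then $\{x^k\}$ is bounded.*

*Proof.* (i) Suppose that the decreasing sequence $h(z^k)$ has a positive limit. By (4) and Lemma 2.4, the iterates stay in a compact subset of $\{\mu>0\}$ and the directions are bounded. Since $h'$ is uniformly continuous near this set, (4) gives $\inf\lambda_k>0$. Then (3) forces $h(z^k)\to0$, a contradiction. The second claim follows by continuity.

(ii) The first three inequalities follow from $\mu\le e^\mu-1$, from $0\le\mu-1+e^{-\mu}\le\mu^2/2$, and from (5).

Put $y_k=\mu_k/\eta_k^2$ and $\tau=2\sigma(1-2\kappa)$. Once $\eta_k\le1$, we have $y_k\ge\kappa$ and
$$y_{k+1}\ge\frac{(1-\lambda_k)y_k+\lambda_k\kappa}{1-\tau\lambda_k}.$$
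The right side is a convex combination of $y_k$ and $\kappa/(1-\tau)$, with positive weight on the latter. Hence $\liminf y_k>\kappa$. Finally, $\hat\mu/\mu\le\mu/2+\kappa/y_k$.

(iii) The first claim follows from (i). The second is a version of the usual argument; compare [4, 6]. Take an open ball $U$ containing the solution set, and $m>0$ with $\|\Phi(0,\cdot)\|\ge2m$ on $\partial U$. By Lemma 2.4, $\Phi(\mu_k,\cdot)$ is a proper local homeomorphism of $\Re^n$, hence a homeomorphism. So $\{x:\|\Phi(\mu_k,x)\|<m\}$ is connected. For large $k$ this set misses $\partial U$ and contains both a solution and $x^k$. Thus $x^k\in U$. □

When a component $i$ is fixed, we write $a=x_i$, $b=F_i(x)$ and $\hat a=\hat x_i$. We use the notation of Lemma 2.3 and put $\beta'=\beta+\mu\alpha$.

**Lemma 3.3.** *Suppose that $F_i(x)+F_i'(x)\Delta x=d\hat a-\ell a-p$ with $d\ge0$. Put $D=\alpha+\mu\beta+\beta'd$ and $L=(\mu-\hat\mu)\beta+\beta'\ell$. Then*
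$$D\hat a=\frac{2\mu\hat\mu}R+La+\beta'p+(\mu-\hat\mu)\alpha b.\tag{7}$$
*Moreover, $0<2\mu\hat\mu/(RD)\le3\eta$ for large $k$.*

*Proof.* Put $\hat b=F_i(x)+F_i'(x)\Delta x$. The differential of $\phi_\theta$ is $\alpha\,dA+\beta\,dB-(2\mu/R)\,d\mu$. By Lemma 2.3(i), the Newton equation for $\Phi_i$ is therefore
$$\alpha[\hat a+\mu\hat b-(\mu-\hat\mu)b]+\beta[\hat b+\mu\hat a-(\mu-\hat\mu)a]=2\mu\hat\mu/R,$$
which is (7).

For $\mu\le1$, Lemma 2.3(ii) gives $D\ge\mu^2/R^2$ and $D\ge\mu/2$. Hence $RD\ge\mu^{3/2}/\sqrt2$, and $2\mu\hat\mu/(RD)\le3\hat\mu/\sqrt\mu\le3\eta$ by (6). □

## 4. Convergence of Algorithm 3.1

Let $\varepsilon=10^{-4}$, and let $g\in C^\infty(\Re^2)$ satisfy
$$0\le g(r,v)\le\varepsilon,\qquad(1+|r|)|\partial_rg|+(1+|v|)|\partial_vg|\le\varepsilon.\tag{8}$$
Put
$$\omega(u)=2(1+u^2)^{-\varepsilon},\qquad W_4(x)=\omega(x_4),\qquad W_5(x)=\omega(x_4)\,(1+g(x_3,x_5)),$$
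and define
$$F(x)=\Big(x_1^3,\ \ x_2,\ \ -\tfrac12x_2,\ \ x_1^6W_4(x)x_4+x_1^7,\ \ x_1^6W_5(x)x_5+x_1^7\Big)^T.\tag{9}$$
Since $(1+|u|)|\omega'(u)|\le3\varepsilon\omega(u)$, we have
$$\sum_j(1+|x_j|)\,|\partial_j\log W_i(x)|\le4\varepsilon\qquad(i=4,5).\tag{10}$$
Thus $F_i$ depends only on $x_1,\dots,x_i$ and is nondecreasing in $x_i$. Taking the first index at which two points differ shows that $F$ is a $P_0$-function. The solution set is $\{x\ge0:x_1=x_2=0\}$.

Throughout this section,
$$\rho=(1+\theta)^{-1/2},\qquad K=\kappa(1+\theta)^2\in(0,2),\qquad c_*=(2/3)^6<0.088 .$$
The variables have the following roles.

- The triple root in $x_1$ sets the pace and forces $\hat\mu\approx Kx_1^6$.
- The ratio $x_2/\mu$ tends to $\rho$, so $x_3$ tends to $\rho/2$ and records $\theta$.
- The variable $x_4$ moves until $\omega(x_4)=K$, which removes the dependence on $\kappa$.
- The variable $x_5$ then grows as long as $g>0$.
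- The terms $x_1^7$ push $x_4$ and $x_5$ away from zero.

Until Theorem 4.8, we fix one run of Algorithm 3.1 on (9) with $\sigma\le0.3$. Assertions are made for all sufficiently large $k$. Implied constants may depend on the run but not on $k$. We write $t=x_1$. We often use the following consequences of (6) and Lemma 2.3(iii):
$$\mu\le\eta=O(\sqrt\mu),\qquad\hat\mu\asymp\eta^2,\qquad\min\{A,B\}=O(\eta)\ \text{ in every component}.\tag{11}$$
The first three lemmas hold whatever step lengths the line search selects.

**Lemma 4.1.** *Let $G(y)=\big(\sqrt{2(1-\theta)y^2+2}-(1-\theta)y\big)^{-1}$. Then $0<G\le G(\rho)=\rho\le1$. Moreover,*
$$x_2=O(\mu),\qquad\hat x_2=\hat\mu\,G\big((1+\mu)x_2/\mu\big)+O(\mu^2).$$

*Proof.* The function $1/G$ is convex, has zero derivative at $\rho$, and equals $1/\rho$ there. This proves the first claim.

For $i=2$ we have $A=B$, $\alpha=\beta$, $d=1$ and $\ell=p=0$. So (7) reads
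$$(1+\mu)\hat x_2=\hat\mu\,G(A/\mu)+(\mu-\hat\mu)x_2 .$$
By (11), $x_2=O(\eta)$, and hence $\hat x_2=O(\hat\mu)$. The point $z^{k+1}$ is a convex combination of $z^k$ and $\hat z^k$, so induction gives $x_2=O(\mu)$. The formula for $\hat x_2$ follows. □

**Lemma 4.2.** *We have $t^3=O(\eta)$ and $t\ge-O(\eta)$. Furthermore:*

*(i) $\hat t\ge-O(\mu\eta)$, and $\hat t>0$ if $t\ge0$.*

*(ii) $\hat t=\frac23t+O(\sqrt\mu)$. If $t\ge\sqrt\mu$, then $\hat t/t=\frac23+O(t^2+\mu/t^2)$.*

*Proof.* Here $A=t+\mu t^3$ and $B=t^3+\mu t$, so the first two bounds follow from (11). Lemma 3.3 applies with $d=3t^2$, $\ell=2t^2$ and $p=0$. It gives
$$D\hat t=\frac{2\mu\hat\mu}R+L_1t,\qquad L_1=(\mu-\hat\mu)(\beta+\alpha t^2)+2\beta't^2\in[0,D].\tag{12}$$
Thus $\hat t>0$ if $t\ge0$. If $t<0$, then $P\le0$, $D\ge\alpha\ge1$ and $L_1=O(\mu)$. This proves (i).

If $t<\sqrt\mu$, then $t=O(\sqrt\mu)$ and $|\hat t|\le|t|+3\eta=O(\sqrt\mu)$.

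If $t\ge\sqrt\mu$, then $P/t\to1$, $R/t\to1$, $\beta\to1+\theta$ and $\alpha=O(t^4+\mu)$. Hence
$$D=3\beta t^2+O(t^4+\mu),\qquad D\ge3\beta t^2,\qquad L_1=2\beta t^2+O(\mu),\qquad2\mu\hat\mu/R=O(\mu t).$$
This gives the second estimate in (ii). The first follows because $t^3+\mu/t=O(\sqrt\mu)$. □

For $i\ge3$ write $T=T_i$, where $T_3=0$ and $T_i=t^6W_i(x)$ for $i=4,5$. For $i=3$, Lemma 3.3 applies with $d=\ell=0$ and $p=\hat x_2/2$. For $i=4,5$ it applies with
$$\begin{aligned}d&=T(1+a\,\partial_i\log W_i),\qquad p=-t^7-7t^6\Delta t,\\ \ell&=d-T-6t^5\Delta t\,W_i-T\sum_{3\le j<i}(\partial_j\log W_i)\,\Delta x_j .\end{aligned}\tag{13}$$

**Lemma 4.3.** *Let $i\in\{3,4,5\}$.*

*(i) $T=O(\eta^2)$, $\ |d-T|\le4\varepsilon T$, $\ |\ell-2T|\le12\varepsilon T+o(\mu)$, and $-O(\mu^2)\le p\le(\frac12+o(1))\mu$.*

*(ii) $-O(\mu\eta)\le\hat a\le2.01a_++1$. There is a constant $C$ such that $\hat a>0$ whenever $a\ge C\mu$.*

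*(iii) If $a\ge\sqrt\mu$, then*
$$\hat a=\frac{(\mu-\hat\mu+\ell)a+p}{\mu+d}\,\big(1+O(\mu+\mu/a^2)\big),\tag{14}$$
*and the fraction is $\gtrsim a$.*

*Proof.* We treat $i=3,4,5$ in this order. Part (ii) implies $|\Delta x_i|\le2(1+|x_i|)$, so this bound is available for the earlier indices.

(i) For $i=3$, use Lemma 4.1. For $i=4,5$, Lemma 4.2 gives $T=O(\eta^2)$ and $t^5\Delta t=-t^6/3+o(\mu)$. The bounds on $d$ and $\ell$ then follow from (10) and (13). Also
$$p=t^6\big(\tfrac43t+O(\sqrt\mu)\big)=o(\mu).$$
This can be negative only when $t=O(\sqrt\mu)$, so $p\ge-O(\mu^{7/2})$.

(ii) Both $b$ and $B$ are $O(\mu(1+|a|))$. Hence (11) gives $a\ge-O(\eta)$. We also have
$$\alpha\gtrsim1\ \text{ if }a\le C\mu\ \ (C\text{ fixed}),\qquad\beta\gtrsim1\ \text{ if }a\ge0 .\tag{15}$$
In the first case this holds because $P\le O(\mu)$. In the second, $B-\theta A\le O(\mu)$ when $a\le1$, while $\beta\to1+\theta$ when $a\ge1$.

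In all cases $L=O(\mu)$. For $a\ge0$, (6), (15) and (i) give
$$L=\beta(\mu-\hat\mu+\ell+o(\mu))\gtrsim\mu,$$
and the last two terms of (7) are at least $-O(\mu^2)$. So $\hat a>0$ for $a\ge C\mu$, with $C$ large enough. For $a\le C\mu$, (7) and (15) give $-O(\mu\eta)\le\hat a\le O(\eta)$.

For $a\ge0$, we use $D\ge\beta(\mu+d)$ and $D\ge\alpha$ in (7) to obtain
$$\hat a\le3\eta+\Big(\frac{2+12\varepsilon}{1-4\varepsilon}+o(1)\Big)a+\frac12+o(1)+\mu|b|\le2.01a+1 .$$

(iii) Here $P/a\to1$, $R/a\to1$ and $\alpha=O(\mu^2+\mu^2/a^2)$. Therefore
$$0\le D-\beta(\mu+d)=O(\mu^2+\mu^2/a^2).$$
The right side of (7) is $\beta[(\mu-\hat\mu+\ell)a+p]+O(\mu^2/a+\mu^2(1+a))$. By (6) and (i), the expression in square brackets is $\gtrsim\mu a$. Dividing gives (14). □

**Lemma 4.4.** *For large $k$, we have $\lambda_k=1$, $h(z^{k+1})\le0.39\,h(z^k)$ and $\mu_{k+1}\le0.4\mu_k$.*

*Proof.* We show that, for every $i$,
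$$|\Phi_i(\hat z)|\le0.62\,|\Phi_i(z)|+o(\eta).\tag{16}$$

*The case $i=2$.* Lemmas 4.1 and 2.3(iii) give $\Phi_2(\hat z)=O(\eta^2)$.

*The case $i=1$.* If $\hat t<0$, Lemmas 4.2(i) and 2.3(iii) give $\Phi_1(\hat z)=O(\eta^2)$. Otherwise, Lemmas 2.3(i) and 4.2(ii) give
$$\Phi_1(\hat z)=(1+\theta)\hat t^{\,3}+o(\eta)=\tfrac8{27}(1+\theta)t^3+o(\eta).$$
If $t<\sqrt\mu$, this is $o(\eta)$. If $t\ge\sqrt\mu$, then $\Phi_1(z)=(1+\theta)t^3+o(\eta)$ by Lemma 2.3(i). So (16) holds.

*The case $i\ge3$.* Let $\hat T$ be the value of $T_i$ at $\hat x$. Then $\hat T=O(\eta^2)$ and $F_i(\hat x)=\hat T\hat a+O(\eta^2)$. Lemmas 4.3(ii) and 2.3(iii) give $\Phi_i(\hat z)=O(\eta^2(1+|a|))$. This settles the case $a\le\eta^{-1/2}$.

If $a>\eta^{-1/2}$, then $\hat a\gtrsim a$ by (14), and Lemma 2.3(i) gives
$$\Phi_i(z)=(1+\theta+o(1))(T+\mu)a,\qquad\Phi_i(\hat z)=(1+\theta+o(1))(\hat T+\hat\mu)\hat a .\tag{17}$$

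We claim that $\hat T\le(T+\mu)/10$. This is trivial for $i=3$. For $i=4,5$, it suffices to show that
$$t^6\omega(\hat x_4)\le2^\varepsilon(T_4+\mu),$$
because $\hat t^{\,6}=c_*t^6+o(\mu)$, $T_4\le T_5$ and $g\le\varepsilon$. If $|x_4|\le1$, then $\omega(\hat x_4)\le2\le2^\varepsilon\omega(x_4)$. Otherwise $x_4>1$, and we may assume $t\ne0$. Then (14) gives $\hat x_4\ge wx_4$ with $w=T_4/(T_4+\mu)$, so $\omega(\hat x_4)\le\omega(x_4)/w$. The claim follows in both cases.

Put $y=\hat\mu/(T+\mu)$, so that $T/(T+\mu)\le1-y$. By (14) and Lemma 4.3(i),
$$\frac{\hat a}a\le\frac{2-2y+12\varepsilon}{1-4\varepsilon}+o(1)\le2.01-2y .$$
By (17), $\Phi_i(\hat z)/\Phi_i(z)\le(y+0.1)(2.01-2y)+o(1)\le0.611+o(1)$. This proves (16).

Since $e^{\hat\mu}-1=o(\eta)$, (16) gives $h(\hat z)\le0.39\,h(z)$. As $\sigma\le0.3$, the unit step satisfies (3). Finally, (5) gives
$$\mu_{k+1}\le\tfrac12\mu_k^2+0.39\,\kappa\eta_{k-1}^2\le0.4\mu_k .\qquad\square$$

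From now on $z^{k+1}=\hat z^k$. Since $\mu\eta=O(\hat\mu)$, Lemmas 4.1–4.3 give $x_i\ge-O(\mu)$ for all $i$. Lemma 2.3(iii) then yields
$$\eta=O\Big(|t|^3+\mu+\sum_{i\ge3}(T_i+\mu)(x_i)_+\Big).\tag{18}$$
The symbol $\nu_k$ denotes any quantity that is $O(\varrho^k)$ for some $\varrho<1$. It may change from one occurrence to the next.

**Lemma 4.5.** *For large $k$ we have $t_k>0$, $t_k\asymp(2/3)^k$, and*
$$\hat t=(\tfrac23+\nu_k)\,t,\qquad\hat\mu=(K+\nu_k)\,t^6,\qquad\hat\mu=(c_*+\nu_k)\,\mu .\tag{19}$$

*Proof.* *Step 1: $t$ becomes positive.* Otherwise, by Lemma 4.2(i), $t_k<0$ for all large $k$, and $\xi=-t/\mu>0$ is bounded. Put $r=\sqrt{\xi^2+2}$. In (12) we have
$$R=(r+o(1))\mu,\qquad D=1+\xi/r+o(1),\qquad L_1\le(1+o(1))\mu .$$
By (5), $\hat\mu\ge(\frac12-o(1))\mu^2$. Hence
$$\xi_{k+1}\le\frac{2\xi-2/r}{1+\xi/r}+o(1)=\xi-\frac{r(r-\xi)}{r+\xi}+o(1).$$
So $\xi$ decreases by at least a fixed amount at every step, which is impossible.

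*Step 2: $t/\sqrt\mu$ is unbounded.* Suppose that $t=O(\sqrt\mu)$. For $i=4,5$, the numbers $T$, $\ell$ and $p$ are then $O(\mu^3)$. For $i=3$ we have $p\le\hat\mu/2+O(\mu^2)$. Thus (14) gives $\hat a\le(1+O(\mu))a$ whenever $i\ge3$ and $a\ge1$. Since $\sum\mu_k<\infty$, Lemma 4.3(ii) shows that $x_3,x_4,x_5$ are bounded. By (18), $\eta=O(\mu)$, and so $\hat\mu\asymp\mu^2$.

Now put $\xi=t/\mu>0$. In the first component, $P=(1+o(1))t$, $Q=(2+o(1))\mu^2$ and $D=\alpha+O(\mu)$. If $\xi$ were bounded, (12) would give
$$\xi_{k+1}\ge\frac{2\mu}{RD}=\xi+\sqrt{\xi^2+2}+o(1)\ge\xi+1 .$$
So $\xi$ is unbounded.

Also $\mu=O(\xi^{-2})$, $D=O(\xi^{-2})$ and $L_1\gtrsim\mu$. Thus (12) gives $\xi_{k+1}\gtrsim\xi_k^3$, and therefore $\log\xi_k\gtrsim3^k$. But $\hat\mu\asymp\mu^2$ gives $\log(1/\mu_k)=O(2^k)$. This contradicts $\xi\le1/\mu$.

*Step 3: the rate of $t$.* When $k$ and $t/\sqrt\mu$ are large, Lemma 4.2(ii) gives $\hat t\ge0.65t$, whereas $\sqrt{\hat\mu/\mu}<0.64$. So $t/\sqrt\mu$ grows geometrically from some index on, and $\mu/t^2=\nu_k$. Also $t=O(\eta^{1/3})=\nu_k$. Lemma 4.2(ii) now gives $\hat t=(\frac23+\nu_k)t$, and hence $t_k\asymp(2/3)^k$.

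*Step 4: the first component dominates the residual.* By Lemma 4.3(ii), $x_i^k=O(2.01^k)$ for $i\ge3$. Hence $T_ix_i=O(0.18^k)$, and
$$m_k:=\mu_k\Big(1+\sum_{i\ge3}(x_i^k)_+\Big)=O\big((0.4\cdot2.01)^k\big)\to0 .$$
Put $c=\hat\mu/\mu\le0.4$, so that $c(1-c)\le0.24$. Using (14) for $a\ge1$ and Lemma 4.3(ii) for $a<1$, we obtain
$$\hat\mu\,\hat a_+\le\tfrac14\mu a_++O(Ta_++\hat\mu).$$
By (18), $\hat\mu\le\eta^2=O(0.18^k+m_k^2)$. Therefore $m_{k+1}\le0.26m_k+O(0.18^k)$, and $m_k=O(0.26^k)$.

Since $t^3\asymp(8/27)^k$ and $8/27>0.26$, every component of $H$ other than $\Phi_1$ is $\nu_kt^3$. Lemma 2.3(i) and Step 3 give $\Phi_1=(1+\theta+\nu_k)t^3$. Now (5) gives $\hat\mu=(K+\nu_k)t^6$. Comparing two consecutive indices gives the last formula in (19). □

**Lemma 4.6.** *We have $x_2=(\rho+\nu_k)\mu$. For $i\in\{3,4,5\}$ and large $k$, we have $a>0$, $\mu/a^2=\nu_k$ and $\hat a\ge0.9a$.*

*Proof.* By Lemma 4.1 and (19), the bounded sequence $y_k=(1+\mu_k)x_2^k/\mu_k$ satisfies $y_{k+1}=G(y_k)+\nu_k$. It therefore eventually lies in $[0,2]$. On this interval $(1/G)'\in[-1,\frac12]$. The value $-1$ is possible only at $0$, where $G^2=\frac12$. Since $G\le1$, it follows that $\max_{[0,2]}|G'|<1$. Hence $y_k=\rho+\nu_k$.

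Consequently
$$p=(\rho/2+\nu_k)\hat\mu\quad(i=3),\qquad p=(\tfrac43+\nu_k)t^7\quad(i=4,5).\tag{20}$$
In all three cases $p\gtrsim t\hat\mu$.

If $a\ge C\mu$, then $\hat a>0$ by Lemma 4.3(ii). Otherwise $a$ and $R$ are $O(\mu)$. The first term on the right of (7) is then $\gtrsim\mu$, and the others are at least $-O(\mu^2)$. So again $\hat a>0$. Thus $a>0$ for large $k$.

Suppose that $a=O(\sqrt\mu)$, and put $\xi=a/\mu$. Then $B=-(\rho/2+o(1))\mu$ for $i=3$, and $B=o(\mu)$ for $i=4,5$. Hence $Q\le(\frac94+o(1))\mu^2$ and $P\ge a-o(\mu)$. Lemma 2.3(ii) gives
$$\frac{2\mu\hat\mu}R=\alpha\hat\mu\,\frac{2\mu(R+P)}Q\ge\big(\tfrac89-o(1)\big)\,\alpha\hat\mu\big(\xi+\sqrt{\xi^2+2}\big).$$
The last term of (7) is $O(\alpha\hat\mu\mu)$. So the first and last terms of (7) add up to at least $1.7\alpha\hat\mu\xi$.

By Lemma 4.3(i), (15) and (19), $L\ge0.9(D-\alpha)$. Hence $La\ge1.7(D-\alpha)\hat\mu\xi$. Finally, $D=\alpha+O(\mu)=O(\xi^{-2})$. Substituting these bounds in (7), we find $c_1>0$ with
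$$\xi_{k+1}\ge1.7\xi_k+c_1t_k\xi_k^2 .$$
By (19), $s_k=t_k\xi_k$ satisfies $s_{k+1}\ge1.1s_k+\frac12c_1s_k^2$. So $s_k$ grows doubly exponentially. This contradicts $s_k=O(1/\mu_k)=O(c_*^{-k})$.

Thus $a/\sqrt\mu$ is unbounded. When $k$ and $a/\sqrt\mu$ are large, (14) gives $\hat a\ge0.9a$, because $1-c_*>0.91$, $\ell\ge d-o(\mu)$ and $p>0$. Since $\sqrt{\hat\mu/\mu}\to8/27$, the ratio $a/\sqrt\mu$ grows geometrically from then on. □

**Theorem 4.7.** *Let $g$ satisfy (8). Apply Algorithm 3.1 to (9), with any $\theta\in[0,1]$, any starting point, and any admissible parameters with $\sigma\le0.3$. Then $\lambda_k=1$ for large $k$, and one of the following holds.*

*(i) $x^k$ converges to a solution $x^*$ with $g(\rho/2,x_5^*)=0$.*

*(ii) $x_5^k\to+\infty$.*

*Alternative (ii) does not occur if $g(\rho/2,v)=0$ for all sufficiently large $v$.*

*Proof.* We already know that the steps are eventually unit steps and that $x_1^k,x_2^k\to0$. By Lemma 4.6, (14) holds with relative error $\nu_k$ for $i=3,4,5$.

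*The third component.* By (19) and (20),
$$x_3^{k+1}=\big((1-c_*)x_3^k+c_*\rho/2\big)(1+\nu_k).$$
Hence $x_3^k=\rho/2+\nu_k$ and $\Delta x_3=\nu_k$.

For $i=4,5$ we have $p/\mu=O((2/3)^k)$ and $a\gtrsim0.9^k$. So $p/(\mu a)=\nu_k$, and (14) becomes
$$\frac{\hat a}a=\Big(1+\frac{\ell-d-\hat\mu}{\mu+d}\Big)(1+\nu_k).\tag{21}$$

*The fourth component.* By (13) and (19), $\ell-d=(1+\nu_k)T_4$. Put $u_k=x_4^k$. Then (21) reads
$$u_{k+1}=u_k(1+\psi(u_k))(1+\nu_k),\qquad\psi(u)=\frac{\omega(u)-K}{\omega(u)+u\omega'(u)+K/c_*}\ge-c_* .$$
Since $0<K<2$, there is exactly one $u_*>0$ with $\omega(u_*)=K$. Put $s=\log(u/u_*)$. The number $\psi(u)$ has the sign of $-s$. Its denominator is bounded above and is at least $(\omega(u)+K)/2$. Therefore
$$|\psi(u)|\le\frac{2|\omega(u)-K|}{\omega(u)+K}\le\Big|\log\frac{\omega(u)}K\Big|\le2\varepsilon|s|,$$
and $|\log(1+\psi(u))|\le|s|$.

Because $\omega'<0$ on $(0,\infty)$, there is also $c_2\in(0,1)$ with $|\log(1+\psi(u))|\ge c_2\min\{1,|s|\}$. Hence
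$$|s_{k+1}|\le|s_k|-c_2\min\{1,|s_k|\}+\nu_k .$$
It follows that $s_k=\nu_k$. Thus $x_4^k=u_*+\nu_k$ and $\Delta x_4=\nu_k$.

*The fifth component.* Put $v_k=x_5^k$ and $g_k=g(\rho/2,v_k)$. By (8), (13), (19) and the two preceding paragraphs,
$$\ell-d=(1+\nu_k)T_5=(1+g_k+\nu_k)\hat\mu .$$
So (21) gives
$$\log v_{k+1}=\log v_k+\log(1+q_kg_k)+\nu_k,\qquad q_k=\frac{\hat\mu}{\mu+d}\asymp1 .\tag{22}$$
The middle term is nonnegative and the last is summable. Hence $v_k$ tends either to $+\infty$ or to some $v_*\in(0,\infty)$. In the second case $g_k\to0$, so $g(\rho/2,v_*)=0$, and $x^k$ converges to the solution $(0,0,\rho/2,u_*,v_*)$.

Finally, suppose that $g(\rho/2,v)=0$ for large $v$ and that $v_k\to\infty$. Then $g_k=0$ for large $k$, and (22) makes $\log v_k$ converge. This is a contradiction. □

**Theorem 4.8.** *Let $E\subseteq[0,1]$ be an $F_\sigma$ set. There is a $C^\infty$ $P_0$-function $F:\Re^5\to\Re^5$, with solution set $\{x\ge0:x_1=x_2=0\}$, that has the following property. For every $\theta\in[0,1]$, every $x^0\in\Re^5$, and all admissible $\delta,\gamma,\bar\mu,\sigma$ with $\sigma\le0.3$, Algorithm 3.1 eventually takes unit steps, and*

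*(i) if $\theta\in E$, then $x^k$ converges to a solution of (1);*

*(ii) if $\theta\notin E$, then $\|x^k\|\to\infty$.*

*Proof.* Write $E=\bigcup_{j\ge1}E_j$ with each $E_j$ closed, and put
$$Z=\bigcup_{j\ge1}\Big\{\big(\tfrac12(1+\theta)^{-1/2},\,v\big):\ \theta\in E_j,\ v\ge j\Big\}.$$
This union is locally finite, so $Z$ is closed.

We use the classical construction of a smooth function with a given closed zero set, which goes back to Whitney [8]. Write $\Re^2\setminus Z$ as a countable union of open discs. For each disc, take a smooth nonnegative function that is positive exactly on that disc. Sum these functions with positive coefficients that decrease fast enough. The sum $g$ is $C^\infty$, satisfies (8), and vanishes exactly on $Z$. Define $F$ by (9).

If $\theta\in E_j$, then $g(\rho/2,v)=0$ for $v\ge j$. If $\theta\notin E$, then $g(\rho/2,v)>0$ for all $v$, because $\theta\mapsto\rho$ is injective. Both claims now follow from Theorem 4.7. □

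**Theorem 4.9.** *Fix a continuously differentiable $P_0$-function on $\Re^n$, a starting point, and admissible $\delta,\gamma,\bar\mu,\sigma$. The set of $\theta\in[0,1]$ for which $\{x^k\}$ is bounded and $\lambda_k=1$ for all large $k$ is an $F_\sigma$ set. In particular, the conclusion of Theorem 4.8 holds for a set $E$ if and only if $E$ is an $F_\sigma$ set.*

*Proof.* Let $\mathbf m=(m_k)$ be a sequence of nonnegative integers with finitely many nonzero terms. Run S1 and S3 with the prescribed steps $\delta^{m_k}$. By (5), $\mu_k$ stays positive. So by Lemma 2.4 all iterates and directions are defined, and they are continuous in $\theta$.

The line search selects exactly these steps if and only if (3) holds at every $\delta^{m_k}$ and fails at every longer trial step. The first requirement defines a closed set of $\theta$. The second consists of finitely many strict inequalities and defines an open set. For an integer $j$, the condition $\sup_k\|x^k\|\le j$ defines a closed set. The intersection of these three sets is an $F_\sigma$ set. The set in the theorem is the union of these intersections over the countably many pairs $(\mathbf m,j)$. □

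## 5. Examples

Each example below holds for every starting point and all admissible parameters with $\sigma\le0.3$. This includes the values $\delta=0.5$, $\sigma=0.06$, $\gamma=0.001$, $\bar\mu=1$ used in [1].

**Example 5.1.** For $E=(0,1)$, every function introduced in [1] gives convergence, while the functions of [2] and [3] both give divergence. For $E=\{0,1\}$ the opposite happens. More generally, taking $E=\{\theta_0\}$ shows that each member of the class (2) is, on some problem, the only one for which the iterates converge.

**Example 5.2.** For $E=\mathbb Q\cap[0,1]$, the iterates converge exactly when $\theta$ is rational. In the other direction, any countable list of values of $\theta$ lies in a $G_\delta$ set of measure zero. Taking $E$ to be its complement gives a problem on which every listed value fails, although almost every $\theta$ succeeds.

**Example 5.3.** For $g\equiv\varepsilon$, the map (9) is real analytic, the problem is solvable, and the iterates tend to infinity for every $\theta$. So Theorem 4.4 of [1] cannot be repaired by assuming solvability and then choosing $\theta$ and $x^0$ to suit the problem.

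**Remark 5.4.** The divergence is not inherited from the smoothing path. The equation $\Phi(\mu,x)=0$ means that $A,B>0$ and $(1+\theta)AB=\mu^2$ in each component. For (9) this gives, as $\mu\downarrow0$,
$$0<x_1\le\sqrt\mu,\qquad x_2=\frac{\rho\mu}{1+\mu},\qquad x_3\to\frac\rho2,\qquad-\mu x_1^7<x_i\le\sqrt\mu\quad(i=4,5).$$
So the path converges to a solution for every $\theta$.

**Remark 5.5.** The results are asymptotic and assume exact arithmetic. By Lemma 4.4 the residual eventually decreases geometrically for every $\theta$, so a stopping test on $\|H\|$ does not distinguish the two cases. The map (9) is neither monotone nor affine, and we claim nothing about those classes. Theorem 4.8 does not cover $0.3<\sigma<\frac12$, and Theorem 4.9 does not cover runs that backtrack infinitely often.
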